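\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{Robust and doubly protected location estimation with many covariates: minimax exponents and a conditional computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a marginal $M$-location when responses are missing at random given $d$ covariates, where $d$ grows with $n$ and there is no sparsity. The estimator must work if either a linear model with independent errors of unknown law or a logistic propensity model is correct. We assume nondegenerate sub-Gaussian covariates, strict overlap, a location that is well identified in a known interval, $d\le n/\log^7n$, and a fraction $\eta\le\sqrt{d/n}$ of gross errors in the responses. The score is bounded and piecewise polynomial, has a fixed scale, and first jumps in its $k$-th derivative. For error densities of H\"older smoothness $s\ge0$, the minimax rate is, up to logarithmic factors,
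$$n^{-1/2}+\eta+(d/n)^{\{k+2+\max(s,1/2)\}/2}.$$
With bounded error densities and no gross errors, root-$n$ estimation thus stops near $d=n^{3/5}$ for the median, $n^{5/7}$ for Huber's score and $n^{7/9}$ for the bisquare. If continuous learning with errors is hard and $d$ is a power of $n$, the best exponent of $d/n$ in polynomial time is $(k+1+s)/2$.
\end{abstract}

\section{Introduction}

Consider a response $y\in\R$ and covariates $z\in\R^d$ related through
\begin{equation}\label{reg}
y=\beta\T z+\epsilon ,
\end{equation}
where $\epsilon$ is independent of $z$ and absorbs the intercept. The error law is unknown, and it need not be symmetric or have moments. The covariates are always recorded, while $y$ is recorded only if $\delta=1$. Responses are missing at random:
\begin{equation}\label{mar}
\Prob(\delta=1\mid y,z)=p(z).
\end{equation}
The target is a robust location of $y$, such as its median.

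Bianco \textsl{et al.} (2020) compare three estimators of such a location: an inverse probability weighted one, one that convolves the fitted values with the residuals, and an augmented one in the manner of Robins \textsl{et al.} (1994). Their aim is a procedure that resists outliers and also survives the failure of the regression model or of the propensity model. The convolution method appears in Chambers and Dunstan (1986), M\"uller (2009) and Sued and Yohai (2013). Molina \textsl{et al.} (2017) give a doubly protected version for quantiles. In all these papers $d$ is fixed.

However, \eqref{mar} is often credible only when many covariates are included. It is then important to know how many covariates robustness and double protection can afford. The usual analysis bounds the bias by a product of two estimation errors (Chernozhukov \textsl{et al.}, 2018; Kallus \textsl{et al.}, 2024). Without sparsity this product is of order $d/n$, so the analysis gives the root-$n$ rate up to $d\approx\sqrt n$. For the mean this is not the true limit. Under \eqref{reg} with finite variances, least squares imputation is root-$n$ consistent even when $d$ is a small multiple of $n$; see Celentano and Wainwright (2023) for larger $d$. A robust location, in contrast, depends on the shape of the error law, which residuals distort when $d$ is large (Mammen, 1996; El Karoui and Purdom, 2018).

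In this paper we determine the minimax rate, up to logarithmic factors, over the union of model \eqref{reg} with an unrestricted propensity and the logistic propensity model with an unrestricted response law. We work with sub-Gaussian covariates, strict overlap, a well identified location and a piecewise polynomial score at a fixed scale. The rate on the union is the rate on the regression model alone, so double protection costs nothing in the exponent. Bounding the score does have a cost, even with no outliers, and that cost is set by the smoothness of the score and of the error density. Table \ref{tab} gives the critical dimensions. Under a standard lattice hypothesis, they are smaller for polynomial-time procedures. For the median with a bounded error density, such procedures cannot improve by any power of $n$ on $\sqrt{d/n}$, the rate at which $\beta$ itself is estimated.

\begin{table}[ht]
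\caption{\label{tab}Critical value of $\kappa$ for root-$n$ estimation when $d=\lfloor n^\kappa\rfloor$ (Corollary 5.3). The polynomial-time values are attained unconditionally, and they are optimal under hypothesis \textbf{H} of Section \ref{sec:lower}.}
\begin{center}
\begin{tabular}{l|cc|cc}
\hline
&\multicolumn{2}{c|}{Bounded error density}&\multicolumn{2}{c}{Lipschitz error density}\\
&Any estimator&Polynomial time&Any estimator&Polynomial time\\
\hline
Median&$3/5$&$0$&$2/3$&$1/2$\\
Huber&$5/7$&$1/2$&$3/4$&$2/3$\\
Bisquare&$7/9$&$2/3$&$4/5$&$3/4$\\
\hline
\end{tabular}
\end{center}
\end{table}

Our estimator splits the score at frequency about $\sqrt{n/d}$ and treats the two parts differently. The smooth part uses Taylor expansions evaluated at independent estimators, a device taken from Koltchinskii and Li (2023). The rough part uses weights that balance a class of regression errors, as in Hirshberg and Wager (2021). The lower bounds perturb the response law and the propensity in a correlated way, an idea of Robins \textsl{et al.} (2009). Here the perturbations oscillate along $\beta$ and are hidden by the uncertainty about $\beta$. This links the problem to the continuous learning with errors problem of Bruna \textsl{et al.} (2021), which Tiegel (2023) and Diakonikolas \textsl{et al.} (2023) used for lower bounds in agnostic learning. Computational limits for data missing not at random are studied by Verchand \textsl{et al.} (2026).

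Section \ref{sec:not} states the assumptions. Section \ref{sec:parts} builds the regression fits and the weights, and Section \ref{sec:DR} combines them. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:final} some final remarks. The proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

The score $\psi$ is bounded, odd, nonnegative on $(0,\infty)$, not almost everywhere zero, and piecewise polynomial with finitely many pieces. Thus, except at its jumps,
\begin{equation}\label{psi}
\psi(t)=\psi(-\infty)+\sum_l\sum_{j\ge k}c_{lj}\,\frac{(t-t_l)_+^j}{j!},
\end{equation}
where the sums are finite, the knots $t_l$ are distinct and $c_{0k}\neq0$. The order $k$ is $0$ for the sign function, $1$ for Huber's score and $2$ for Tukey's bisquare. The scale is fixed and absorbed in $\psi$. The location $\theta$ is a zero of $\lambda(a)=\E\psi(y-a)$.

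To allow for vertical outliers, each response is replaced, independently and with probability $\eta$, by a draw from an arbitrary law that may depend on $z$. Call the result $y^*$. We observe $n$ independent copies of $(z,\delta,\delta y^*)$.

Fix a constant $L$. Besides \eqref{mar}, we always assume the following.
\begin{itemize}
\item[\textbf{A1}] $p(z)\ge1/L$. For every unit vector $v$, $\Var(v\T z)\ge1/L$ and $\E\exp\{(v\T z)^2/L\}\le2$.
\item[\textbf{A2}] $\theta\in[-1,1]$, and $|a-\theta|/L\le|\lambda(a)|\le L|a-\theta|$ for $a\in[-1,1]$.
\end{itemize}
At least one of the next two conditions holds, but we do not know which.
\begin{itemize}
\item[\textbf{R}] Model \eqref{reg} holds, $\Prob(|\epsilon|\le L)\ge1/2$, and $\epsilon$ has a density $f$ with $\|f\|_{C^s}\le L$.
\item[\textbf{P}] $p(z)=\Lambda(\gamma\T\bar z)\le1-1/L$ for some $\gamma$, where $\bar z=(1,z\T)\T$ and $\Lambda(t)=1/(1+e^{-t})$.
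\end{itemize}
Here $\|\cdot\|_{C^s}$ is the H\"older norm, with a Lipschitz derivative of order $s-1$ when $s$ is a positive integer. For $s=0$ it is the supremum norm.

Covariates that are missing together with the response are covered in the linear case. If $y=\beta_1\T z+\beta_2\T x+e$ and $x=\Gamma z+e'$, with $(e,e')$ independent of $z$, then \eqref{reg} holds with $\epsilon=\beta_2\T e'+e$, whatever the dimension of $x$.

Unless stated otherwise, $1\le d\le n/\log^7n$. We put
$$\sigma=\sqrt{d/n},\qquad h=\sigma\log^3n,\qquad D=\max(d,\lceil\sqrt n\rceil),\qquad r=\sqrt{D/n}\,\log^2n,$$
so that $h$ and $r$ tend to zero. The two exponents in our results are
$$\nu=k+2+\max(s,1/2),\qquad \nu_0=k+1+s.$$
We write $\ave$ for an arithmetic mean. The constants $c,C>0$ depend only on $\psi$, $L$, $s$ and on the kernel $K$ and the integer $J$ chosen below. All $O_\Prob$ bounds are uniform over the dimensions, laws and contaminations allowed.

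\section{Regression fits and weights when the dimension grows}\label{sec:parts}

Assign each unit, independently and uniformly, to one of four sets $S_1,\dots,S_4$. Let $n_1$ and $n_2$ be the numbers of complete cases in $S_1$ and $S_2$. An estimate that is undefined for the sample at hand is set to zero.

Let $K$ be an even Schwartz function whose Fourier transform equals one near the origin and vanishes outside $[-1,1]$. With $K_h(t)=K(t/h)/h$, split the score into
$$\psi_1=\psi*K_h,\qquad \psi_2=\psi-\psi_1.$$
Under \textbf{R}, the regressions to be fitted are $g_{j,a}(z)=\int\psi_j(\beta\T z+u-a)f(u)\,du$, for $j=1,2$.

\subsection{A corrected convolution fit for the smooth part}

Let $m=\lceil\log n\rceil$. From the complete cases in $S_1$, form disjoint blocks $l=0,\dots,m$, where block $l$ consists of $\lfloor n_1/\{4(l+1)^2\}\rfloor$ disjoint pairs $(i,i')$. Let $\wh\beta_l$ minimize
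$$\sum_{(i,i')\text{ in block }l}\log\cosh\{y_i^*-y_{i'}^*-b\T(z_i-z_{i'})\}.$$
Differencing makes the errors symmetric, as in Honor\'e and Powell (1994). Define
\begin{equation}\label{g1}
\wh g_{1,a}(z)=\frac1{n_2}\sum_{i\in S_2}\delta_i\sum_{q=0}^m\frac{\psi_1^{(q)}\big(y_i^*+\wh\beta_0\T(z-z_i)-a\big)}{q!}\prod_{l=1}^q(\wh\beta_l-\wh\beta_0)\T(z-z_i),
\end{equation}
truncated at $\pm eM_0$, where $M_0=\|K\|_1\|\psi\|_\infty$. The term $q=0$ is the usual convolution fit. The other terms remove the effect of estimating $\beta$.

\subsection{A single-index fit for the rough part}

Let $\mathcal G$ be the finite set of vectors $(G(b\T z_j))_{j\in S_2\cup S_4}$, where $b\in\R^d$ and $G$ is a step function with at most $D$ pieces and values in $\{0,\pm1/n,\dots,\pm1\}$. Write $\|\cdot\|_{24}$ and $\|\cdot\|_{(4)}$ for the root mean squares over $S_2\cup S_4$ and over $S_4$. Put $B=L\|\psi_2\|_1$ and $\tau=rh^{k+1/2}$. Let $\wt g_a$ minimize
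$$\sum_{j\in S_2}\delta_j\{\psi_2(y_j^*-a)-g_j\}^2\qquad\text{over }g\in B\mathcal G.$$
Set $\wh g_{2,a}=\wt g_a$ if $\|\wt g_a\|_{24}>2\tau$, and $\wh g_{2,a}=0$ otherwise. This defines $\wh g_{2,a}(z_j)$ for every $j\in S_4$.

\subsection{Corrected inverse probability weights}

Fix an integer $J\ge1$ and cut $S_3$ into a fixed number, depending on $J$, of blocks of equal size. The first block gives the logistic maximum likelihood estimator $\wh\gamma$. The second gives $\wh\Sigma=\ave_i\Lambda'(\wh\gamma\T\bar z_i)\bar z_i\bar z_i\T$. For a smooth function $F$ and vectors $x=(x_1,\dots,x_J)$, let
$$F^\sharp(z;x)=\sum_{q=0}^J\frac{F^{(q)}(\wh\gamma\T\bar z)}{q!}\prod_{l=1}^q(x_l-\wh\gamma)\T\bar z.$$
The estimate of level $0$ is $\wh\gamma$. An estimate of level $t+1$ is
\begin{equation}\label{rec}
x_1+\wh\Sigma^{-1}\ave_i\bar z_i\{\delta_i-\Lambda^\sharp(z_i;x)\},
\end{equation}
where the average runs over a fresh block, and $x_1,\dots,x_J$ are estimates of level $t$ that share only $\wh\gamma$ and $\wh\Sigma$. Finally, let $w^0(z)=W^\sharp(z;x)$, where $W(t)=1+e^{-t}$ and $x$ consists of $J$ such estimates of level $J$.

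These weights may be poor when \textbf{P} fails, so we repair them. Let $\mathcal W$ be the convex set of all $w\in[0,2L]^{S_4}$ such that
\begin{equation}\label{bal}
\Big|\ave_{j\in S_4}(1-\delta_jw_j)(g_j-g_j')\Big|\le r\|g-g'\|_{(4)}\qquad\text{for all }g,g'\in\mathcal G.
\end{equation}
Let $\wh w$ be the Euclidean projection of $(w^0(z_j))_{j\in S_4}$ on $\mathcal W$.

\section{A robust and doubly protected location estimator}\label{sec:DR}

With $\wh g_a=\wh g_{1,a}+\wh g_{2,a}$, define the augmented estimating function
\begin{equation}\label{lam}
\wh\lambda(a)=\ave_{j\in S_4}\Big\{\delta_j\wh w_j\psi(y_j^*-a)+(1-\delta_j\wh w_j)\wh g_a(z_j)\Big\}.
\end{equation}
The estimator $\wh\theta$ minimizes $|\wh\lambda(a)|$ over the multiples of $n^{-1/2}$ in $[-1,1]$. It uses $L$, but neither $s$ nor $\eta$.

A simplified estimator $\wt\theta$ takes $\wh g_{2,a}=0$ and replaces $\wh w_j$ by $w^0(z_j)$ truncated to $[0,2L]$. It avoids the search over $\mathcal G$ and needs only smooth convex minimizations and explicit sums. With an efficiently computable $K$ it runs in polynomial time, since an error of $1/n$ in $\wh\lambda$ is immaterial.

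\head{Theorem 4.1.} \textsl{Assume \eqref{mar}, \textbf{A1}, \textbf{A2}, $d\le n/\log^7n$ and $\eta\le\sqrt{d/n}$.
\begin{itemize}
\item[a)] If \textbf{R} holds, then, whatever the propensity,
$$\wh\theta-\theta=O_\Prob(n^{-1/2}+\eta+h^{\nu}),\qquad \wt\theta-\theta=O_\Prob(n^{-1/2}+\eta+h^{\nu_0}).$$
\item[b)] If \textbf{P} holds, then, whatever the law of $y$ given $z$, both errors are $O_\Prob(n^{-1/2}+\eta+h^J)$.
\end{itemize}}

In particular, for $J\ge\nu$ the rates in a) hold on the union of the two models.

\head{Remark 4.1.} The exponent can be read as follows when $s=0$. The smooth part of the score is handled at the root-$n$ rate. The rough part has $L^2$ norm of order $h^{k+1/2}$. Fitting its regression gains a factor $\sqrt{d/n}$, and balancing gains another.

\section{Lower bounds}\label{sec:lower}

Let $\mathcal R$ be the set of laws that satisfy \eqref{mar}, \textbf{A1}, \textbf{A2} and \textbf{R}. In this section $L\ge L_0$, a constant that depends only on $\psi$ and $s$.

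\head{Theorem 5.1.} \textsl{Let $d\le n/\log^7n$ and $\eta\le\sqrt{d/n}$. For large $n$, every estimator $T_n$ satisfies
$$\sup\Prob\Big(|T_n-\theta|\ge c\big\{n^{-1/2}+\eta+(\sigma/\log n)^\nu\big\}\Big)\ge\frac14,$$
where the supremum is over $\mathcal R$ and the contaminating laws.}

\medskip
The next result rests on a hardness hypothesis. Algorithms may be randomized and non-uniform, and they read their inputs rounded to polynomially many digits.
\begin{itemize}
\item[\textbf{H}] Let $v$ be uniform on the unit sphere of $\R^\ell$, and let $x_i\sim N(0,I_\ell)$ and $U_i\sim N(0,\pi/2)$, all independent. Given polynomially many pairs $(x_i,\Theta_i)$, every polynomial-time algorithm has advantage tending to zero, as $\ell\to\infty$, in distinguishing $\Theta_i=\sqrt{8\pi\ell}\;v\T x_i+U_i \bmod 2\pi$ from independent uniform $\Theta_i$.
\end{itemize}
This is continuous learning with errors, with frequency $2\sqrt\ell$ and noise width $1/2$ in the normalization of Bruna \textsl{et al.} (2021). It is supported by their quantum reduction from approximating worst-case lattice problems within polynomial factors; see also Gupte \textsl{et al.} (2022).

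\head{Theorem 5.2.} \textsl{Assume \textbf{H}. Let $d=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let $\eta=0$. For every polynomial-time estimator $T_n$ and every $\iota>0$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal R}\Prob\big(|T_n-\theta|\ge n^{-\iota}\sigma^{\nu_0}\big)\ge\frac12.$$}

Comparing $\sigma^\nu$ and $\sigma^{\nu_0}$ with $n^{-1/2}$ gives Table \ref{tab}.

\head{Corollary 5.3.} \textsl{Let $d=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let $\eta=0$. Consider the laws that satisfy \eqref{mar}, \textbf{A1}, \textbf{A2} and at least one of \textbf{R} and \textbf{P}. Uniform root-$n$ estimation of $\theta$ is possible if $\kappa<1-1/\nu$ and impossible if $\kappa>1-1/\nu$. In polynomial time, it is possible if $\kappa<1-1/\nu_0$ and, under \textbf{H}, impossible if $\kappa>1-1/\nu_0$.}

\head{Remark 5.1.} The laws behind the dimension terms look harmless. They have no outliers, $\|\beta\|\to0$, the propensity tends uniformly to $1/2$, and the densities of $z$ and $\epsilon$ are standard normal up to a factor $1+o(1)$. Least squares imputation estimates their mean at the root-$n$ rate. Moreover, appending irrelevant normal covariates cannot make the problem easier. Hence, for $d\ge n/\log^7n$, no estimator of $\theta$ converges faster than $(\log n)^{-9\nu/2}$ uniformly on $\mathcal R$.

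\section{Final remarks}\label{sec:final}

Scores are usually compared through their efficiency and their resistance to outliers. With missing responses and many covariates, smoothness is a third criterion. In our setting, each additional derivative of $\psi$ gains a factor $\sqrt{d/n}$ in the dimension term, with or without a limit on computation. Different scores define different locations when $y$ is skewed, so this comparison also concerns the choice of target.

Our bounds leave a logarithmic gap, and we do not derive limit distributions. We do not treat an estimated scale or outliers in the covariates. The tuning constants were chosen for the proofs, and we make no claim about small samples.

\small
\section*{References}
\begin{description}
\item Bianco, A.; Boente, G.; Gonz\'alez-Manteiga, W. and P\'erez-Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. arXiv:2005.03511.
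\item Boucheron, S.; Lugosi, G. and Massart, P. (2013). \textsl{Concentration Inequalities}. Oxford University Press.
\item Brakerski, Z. and D\"ottling, N. (2020). Hardness of LWE on general entropic distributions. \textsl{EUROCRYPT 2020}.
\item Bruna, J.; Regev, O.; Song, M. J. and Tang, Y. (2021). Continuous LWE. \textsl{STOC 2021}.
\item Celentano, M. and Wainwright, M. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
\item Chambers, R. and Dunstan, R. (1986). Estimating distribution functions from survey data. \textsl{Biometrika}, \textbf{73}, 597-604.
\item Chen, M.; Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textsl{Annals of Statistics}, \textbf{46}, 1932-1960.
\item Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textsl{Econometrics Journal}, \textbf{21}, C1-C68.
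\item Diakonikolas, I.; Kane, D. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512.
\item El Karoui, N.; Bean, D.; Bickel, P.; Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \textsl{Proceedings of the National Academy of Sciences}, \textbf{110}, 14557-14562.
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \textsl{Journal of Machine Learning Research}, \textbf{19}.
\item Gupte, A.; Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \textsl{FOCS 2022}.
\item Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \textsl{Annals of Statistics}, \textbf{49}, 3206-3227.
\item Honor\'e, B. and Powell, J. (1994). Pairwise difference estimators of censored and truncated regression models. \textsl{Journal of Econometrics}, \textbf{64}, 241-278.
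\item Kallus, N.; Mao, X. and Uehara, M. (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \textsl{Journal of Machine Learning Research}, \textbf{25}.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \textsl{Annals of Statistics}, \textbf{24}, 307-335.
\item Molina, J.; Sued, M.; Valdora, M. and Yohai, V. (2017). Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.
\item M\"uller, U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245-2277.
\item Robins, J.; Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. \textsl{Journal of the American Statistical Association}, \textbf{89}, 846-866.
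\item Robins, J.; Tchetgen Tchetgen, E.; Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textsl{Electronic Journal of Statistics}, \textbf{3}, 1305-1321.
\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111-132.
\item Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. \textsl{COLT 2023}.
\item Verchand, K.; Pensia, A.; Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
\item Vershynin, R. (2018). \textsl{High-Dimensional Probability}. Cambridge University Press.
\end{description}
\normalsize

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

Throughout, $n$ is large. We use three standard facts (Vershynin, 2018; Boucheron \textsl{et al.}, 2013).
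\begin{itemize}
\item[\textbf{F1}] Let $u_1,\dots,u_M$ be independent vectors in $\R^d$ with bounded sub-Gaussian norms, where $d\log n\le M\le n$. With probability at least $1-n^{-5}$, the centred versions of $\sum u_i$ and $\sum u_iu_i\T$ have norm at most $C\sqrt{Md\log n}$, and $\max\|u_i\|^2\le Cd\log n$. With the same probability, $\max|v\T u_i|\le C\|v\|\sqrt{\log n}$ for a given $v$.
\item[\textbf{F2}] For a class of sets of VC dimension $o(M)$ and a fixed $t>0$, all empirical frequencies in an i.i.d.\ sample of size $M$ are within $t$ of their probabilities, except with probability exponentially small in $M$.
\item[\textbf{F3}] (Efron--Stein.) If $Z$ is a function of independent variables and $Z_i$ does not involve the $i$-th one, then $\Var Z\le\sum_i\E(Z-Z_i)^2$. In particular, if $Z$ is affine in each of the independent vectors $x_l$, then $\Var Z\le\sum_l\|\Cov x_l\|\,\E\|\nabla_lZ\|^2$.
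\end{itemize}
We ignore the event, of vanishing probability, that some $|S_j|<n/5$ or $\min(n_1,n_2)<n/(5L)$.

Consider random variables indexed by the grid points $a$. We say that they have \textit{size} $\rho$ if they equal $R_a+V_a$ on one event of probability tending to one, where $|R_a|\le C\rho$ and $\E V_a^2\le C/n$ for all $a$. Sizes add.

\subsection{Three lemmas}

\head{Lemma A.1.} \textsl{We have $\|\psi_1^{(q)}\|_\infty\le M_0h^{-q}$ for $q\ge0$ and $\|\psi_1^{(q)}\|_1\le Ch^{1-q}$ for $q\ge1$, with $C$ free of $q$. The supremum norm and the total variation of $\psi_2$ are at most $Ch^k$, and $\|\psi_2\|_1\le Ch^{k+1}$. Under \textbf{R}, $\|g_{2,a}\|_\infty\le\min(B,Ch^{k+1+s})$.}

\pf{Proof.} Bernstein's inequality for band-limited functions gives $\|K^{(q)}\|_1\le\|K\|_1$. The claims on $\psi_1$ follow from $\psi_1^{(q)}=\psi*K_h^{(q)}=d\psi*K_h^{(q-1)}$.

Let $K^\star$ be the $(k+1)$-fold primitive, taken from $-\infty$, of the unit mass at zero minus $K$. All moments of this signed measure vanish. Hence $K^\star$ decreases rapidly, has bounded variation, and has vanishing moments. Moreover, $\psi_2=h^kK^\star(\cdot/h)*d\psi^{(k)}$ away from the jumps of $\psi$, and $d\psi^{(k)}$ is a finite signed measure. This gives the bounds on $\psi_2$. Subtracting a Taylor polynomial of $f$ shows that $\sup_t|\int K^\star(u/h)f(t+u)\,du|\le Ch^{1+s}$. This and $f\le L$ give the last claim. $\square$

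\medskip
The next lemma uses a leave-one-out argument of the kind in El Karoui \textsl{et al.} (2013).

\head{Lemma A.2.} \textsl{Assume \textbf{A1}, \textbf{R} and $\eta\le\sigma$. Consider a block of $M\ge cn/\log^2n$ pairs. Condition on the set $O$ of pairs that contain a replaced response, and suppose that $|O|\le C(\eta M+\log n)$. Let $\xi=\wh\beta-\beta$. Put $\xi^\circ=\xi$ if the minimizer is unique and $\|\xi\|\le1$, and $\xi^\circ=0$ otherwise. With probability at least $1-n^{-3}$, $\xi^\circ=\xi$ and $\|\xi\|\le C\sqrt{d\log n/M}$. Moreover,
$$\|\Cov\xi^\circ\|\le C/M,\qquad\|\E\xi^\circ\|\le C|O|/M.$$}

\pf{Proof.} The vector $\xi$ minimizes $\sum_j\log\cosh(b\T u_j-e_j)$, where $u_j$ and $e_j$ are the differences of the covariates and of the errors $y^*-\beta\T z$ in pair $j$. By \textbf{A1}, the $u_j$ are i.i.d.\ and sub-Gaussian, with covariance at least $cI$. For $j\notin O$, $e_j$ is symmetric and independent of $u_j$, and $\Prob(|e_j|\le2L)\ge1/4$.

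For unit $v$ and $\|b\|\le1$, consider the set $\{(u,e):|v\T u|\ge c_1,\ |b\T u|\le C_1,\ |e|\le2L\}$. For suitable constants, the Paley--Zygmund and Markov inequalities show that a pair outside $O$ falls in it with probability at least $c$. These sets have VC dimension $O(d)$. By \textbf{F2}, the Hessian of the loss is at least $cMI$ on the unit ball, even after deleting any one pair. By \textbf{F1}, the gradient at zero has norm at most $C|O|+C\sqrt{Md\log n}\le C\sqrt{Md\log n}$. Convexity gives the first claim, both for $\xi$ and for the minimizer $\xi^{(i)}$ computed without pair $i$. It also gives $\|\Delta\|\le C\|u_i\|/M\le C\sqrt{d\log n}/M$ for $\Delta=\xi-\xi^{(i)}$.

Let $H$ be the Hessian at $\xi^{(i)}$ of the loss without pair $i$. It is independent of $u_i$. Subtracting the two normal equations yields
$$H\Delta=-\chi u_i-\sum_{j\ne i}R_ju_j,\qquad|\chi|\le1,\quad|R_j|\le(u_j\T\Delta)^2.$$
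Put $\mu=\max_{j\ne i}|u_j\T\Delta|$. Since $\|\sum u_ju_j\T\|\le CM$, the Cauchy--Schwarz inequality gives, for every $v$,
\begin{equation}\label{loo}
|v\T\Delta|\le|v\T H^{-1}u_i|+C\|v\|\,\mu\,\|\Delta\|.
\end{equation}
Take $v=u_j$. By independence, the first term is at most $C\sqrt d\log n/M$ for all $j\neq i$, except with probability $n^{-4}$. The second term is at most $C\mu\,d\log n/M=o(\mu)$. Hence $\mu\le C\sqrt d\log n/M$ and $\mu\|\Delta\|\le C/M$.

Now fix a unit $v$, and let $Z=v\T\xi^\circ$ and $Z_i=v\T(\xi^{(i)})^\circ$. By \eqref{loo}, and since $|Z-Z_i|\le2$ on the exceptional event, $\E(Z-Z_i)^2\le C/M^2$. The covariance bound follows from \textbf{F3}. Removing $i$ from $O$ leaves the law of $Z_i$ unchanged, so it changes $\E Z$ by at most $C/M$. When $O$ is empty, $\E Z=0$ by the symmetry of the $e_j$. $\square$

\head{Lemma A.3.} \textsl{Assume \textbf{A1} and \textbf{P}. With probability tending to one, $\max_{j\in S_4}|w^0(z_j)-1/p(z_j)|\le r/2$. If the $c_{j,a}$ are bounded by a constant and are computed from the units outside $S_3$, then $\ave_{j\in S_4}c_{j,a}\{w^0(z_j)-1/p(z_j)\}$ has size $h^J$.}

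\pf{Proof.} Put $\sigma_1=\sigma\sqrt{\log n}$ and $\Sigma=\E\Lambda'(\gamma\T\bar z)\bar z\bar z\T$, which is at least $cI$. Since $|\gamma\T\bar z|\le C$, the convexity argument of Lemma A.2 gives $\|\wh\gamma-\gamma\|\le C\sigma_1$ with probability tending to one. The population Hessian is Lipschitz in the parameter, so \textbf{F1} gives $\|\wh\Sigma-\Sigma\|\le C\sigma_1$. Condition on such $\wh\gamma$ and $\wh\Sigma$. We claim that an estimate $x$ of level $t\le J$, with mean $\gamma_t$, satisfies
\begin{equation}\label{ind}
\E\|x-\wh\gamma\|^q\le C_q\sigma_1^q\ \ (q\ge1),\qquad\|\Cov x\|\le C/n,\qquad\|\gamma_t-\gamma\|\le C\sigma_1^{t+1}.
\end{equation}
This is clear for $t=0$. Write \eqref{rec} as $\Phi(x_1,\dots,x_J)+N$, where $\Phi$ is its mean over the fresh block, and let $X=\max_l\|x_l-\wh\gamma\|$. The derivatives of $\Lambda$ are bounded, and $\E\prod_l|v_l\T\bar z|\le C\prod_l\|v_l\|$ for any fixed number of vectors $v_l$. Hence $\|\Phi-\wh\gamma\|\le C(\sigma_1+X+X^J)$, and $\Phi$ is affine in each $x_l$ with Jacobian of norm at most $C(1+X)^J$. Given the $x_l$, we have $\|\Cov N\|\le C(1+X)^{2J}/n$. The Marcinkiewicz--Zygmund inequality gives $\E\|N\|^q\le C_q\sigma^q(1+X)^{Jq}$. With \textbf{F3}, this proves the first two claims at level $t+1$. By independence and Taylor's formula,
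$$\gamma_{t+1}=\Phi(\gamma_t,\dots,\gamma_t)=\gamma_t-\wh\Sigma^{-1}\Sigma(\gamma_t-\gamma)+O\big(\|\gamma_t-\gamma\|^2+\sigma_1^{J+1}\big),$$
which proves the third.

Now let $x_1,\dots,x_J$ have level $J$. By \eqref{ind} and \textbf{F1}, the quantities $(x_l-\wh\gamma)\T\bar z_j$ and $(\wh\gamma-\gamma)\T\bar z_j$ are $O_\Prob(\sigma\log n)=o_\Prob(r)$, uniformly in $j\in S_4$. The first assertion follows.

For the second, condition also on the units outside $S_3$. By \textbf{F1}, we may assume that $\|\ave_j\bar z_j\bar z_j\T\|\le C$ and that, for all $j\in S_4$,
$$\|\bar z_j\|^2\le n,\qquad|(\wh\gamma-\gamma)\T\bar z_j|\le h,\qquad|(\gamma_J-\gamma)\T\bar z_j|\le h^J.$$
The mean of $w^0(z_j)$ is a Taylor polynomial of $W$, and it equals $W(\gamma\T\bar z_j)+O(h^J)=1/p(z_j)+O(h^J)$. The gradient of the average with respect to $x_l$ is $\ave_j\bar z_jU_j$, where $U_j$ is multi-affine, with bounded coefficients, in the variables $(x_{l'}-\wh\gamma)\T\bar z_j$, $l'\neq l$. These variables are independent and have bounded second moments. The squared norm of the gradient is at most $C\ave_jU_j^2$, so \textbf{F3} bounds the variance by $C/n$. $\square$

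\subsection{The upper bounds}

\pf{Proof of Theorem 4.1.}

\step{Step 1: reduction to the estimating function.} Suppose that $\wh\lambda-\lambda$ has size $\rho$. For $t\ge1$, Chebyshev's inequality gives
$$\Prob\Big(|V_a|>\frac{|a-\theta|+tn^{-1/2}}{2L}\text{ for some grid point }a\Big)\le C\sum_{j\ge0}\frac1{(j+t)^2}\le\frac Ct.$$
Outside this event, \textbf{A2} shows that $|\wh\lambda|\le C(\rho+tn^{-1/2})$ at the grid point nearest to $\theta$. It also shows that $|\wh\lambda(a)|\ge|a-\theta|/(2L)-C(\rho+tn^{-1/2})$ at every grid point. So the minimizer has error $O_\Prob(\rho+n^{-1/2})$.

\step{Step 2: the true weights balance.} As $b$ varies, the numbers $b\T z_j$ have at most $(Cn^2)^d$ weak orderings, since these correspond to the faces of an arrangement of at most $n^2$ hyperplanes. Hence $\log|\mathcal G|\le CD\log n$. Given the covariates, the variables $1-\delta_j/p(z_j)$ are independent, bounded and centred. By Hoeffding's inequality, the weights $1/p(z_j)$ violate \eqref{bal} for a given pair, with $r/2$ in place of $r$, with probability at most $2e^{-cD\log^4n}$. So, with probability tending to one, they satisfy all the constraints with $r/2$. In particular, $\mathcal W$ is not empty.

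In Steps 3 to 5 we assume \textbf{R} and write $c_j=1-\delta_j\wh w_j$.

\step{Step 3: the smooth part.} Let $\xi_l=\wh\beta_l-\beta$. Call a vector $x$ \textit{admissible} if $|x\T z_j|\le h/4$ for all $j\in S_2\cup S_4$. Put $\wt\xi_l=\xi_l^\circ$ if $\xi_l^\circ$ is admissible, and $\wt\xi_l=0$ otherwise. By Chernoff's bound, the condition on $O$ in Lemma A.2 holds in all blocks with probability tending to one. The lemma then gives $\|\xi_l\|\le C\sigma\log^{3/2}n$. By \textbf{F1}, $\wt\xi_l=\xi_l^\circ=\xi_l$ except with probability $2n^{-3}$.

Condition on the split, all the $\delta_i$, the sets $O$, block $0$, the data in $S_3$ and the covariates in $S_2\cup S_4$. This fixes the $c_j$. With probability tending to one, $\xi_0$ is admissible and $\|\sum_{S_2\cup S_4}z_jz_j\T\|\le Cn$. By Markov's inequality, we may also assume that each event $\{\wt\xi_l\ne\xi_l^\circ\}$ has conditional probability at most $1/n$. Then $\wt\xi_1,\dots,\wt\xi_m$ are independent, their means $b_l$ are admissible, and
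$$\|\Cov\wt\xi_l\|\le Cl^2/n,\qquad\|b_l\|\le C(\eta+n^{-1/2}).$$

Below, $i$ runs over the complete cases of $S_2$ and $j$ over $S_4$. Let $u_{ij}=z_j-z_i$ and $\epsilon_i^*=y_i^*-\beta\T z_i$. For admissible $x_1,\dots,x_m$, define
$$A(x)=\ave_i\ave_jc_j\sum_{q=0}^m\frac{\psi_1^{(q)}(\epsilon_i^*+\beta\T z_j+\xi_0\T u_{ij}-a)}{q!}\prod_{l=1}^q(x_l-\xi_0)\T u_{ij}.$$
Each factor in the product is at most $h$ in absolute value, so the inner sum is bounded by $eM_0$. Thus, with probability tending to one, the truncation in \eqref{g1} is inactive and $\ave_jc_j\wh g_{1,a}(z_j)=A(\wt\xi)$ for all $a$.

The function $A$ is affine in each $x_l$, with $\nabla_lA=\ave_i\ave_jc_ju_{ij}U_{ij}$ for scalars $U_{ij}$. For $q\ge1$ and any $t$, Lemma A.1 and $\eta\le h$ give
$$\E|\psi_1^{(q)}(\epsilon_i^*+t)|\le Ch^{1-q}+\eta M_0h^{-q}\le Ch^{1-q}.$$
Only the terms with $q\ge l$ contribute to $U_{ij}$. So, for fixed admissible $x$, we have $\E|U_{ij}|\le C/l!$ and $|U_{ij}|\le C/(h\,l!)$. Since the $\epsilon_i^*$ are independent,
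\begin{equation}\label{grad}
\|\E\nabla_lA\|\le\frac C{l!}\sup_{\|v\|=1}\ave_{i,j}|v\T u_{ij}|\le\frac C{l!},\qquad
\E\|\nabla_lA-\E\nabla_lA\|^2\le\frac{Cd}{nh\,(l!)^2}\le\frac C{(l!)^2}.
\end{equation}
We now pass from $A(\wt\xi)$ to its target in four comparisons.
\begin{itemize}
\item Given the $\epsilon_i^*$, the mean of $A(\wt\xi)$ is $A(b)$. By \textbf{F3} and \eqref{grad}, $\E\{A(\wt\xi)-A(b)\}^2\le Cn^{-1}\sum_ll^2/(l!)^2\le C/n$.
\item $A(b)$ is an average of $n_2$ independent bounded terms, so $\Var A(b)\le C/n$.
\item Changing one argument at a time, \eqref{grad} gives $|\E A(b)-\E A(0)|\le C\sum_l\|b_l\|/l!\le C(\eta+n^{-1/2})$.
\item In $A(0)$ the inner sum is a Taylor polynomial. It differs from $\psi_1(\epsilon_i^*+\beta\T z_j-a)$ by at most $M_0/(m+1)!\le C/n$. So $\E A(0)=\ave_jc_jg_{1,a}(z_j)+O(\eta+1/n)$.
\end{itemize}
Therefore $\ave_jc_j(\wh g_{1,a}-g_{1,a})(z_j)$ has size $\eta+n^{-1/2}$.

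\step{Step 4: the rough part.} By Lemma A.1, $g_{2,a}$ is a continuous function of $\beta\T z$, bounded by $B$, with total variation at most $Ch^k$. So some $g^\circ\in B\mathcal G$ is within $Ch^k/D$ of it at every $z_j$.

For this step, condition only on the set $S_2\cup S_4$ and its covariates. For $g\in B\mathcal G$, put $\Delta_j=g_j-g_{2,a}(z_j)$ and $\zeta_j=\psi_2(y_j^*-a)-g_{2,a}(z_j)$. The fit $\wt g_a$ minimizes the average over $S_2\cup S_4$ of the independent variables
$$X_j=\mathbf 1\{j\in S_2\}\,\delta_j\,(\Delta_j^2-2\Delta_j\zeta_j).$$
By Lemma A.1 and $\eta\le h$, we have $|\Delta_j|\le Ch^{k+1}$, $|\zeta_j|\le Ch^k$, $|\E\zeta_j|\le C\eta$ and $\E\zeta_j^2\le Ch^{2k+1}$. Hence
$$\E X_j=\tfrac12p(z_j)\{\Delta_j^2+O(\eta)|\Delta_j|\},\qquad|X_j|\le Ch^{2k+1},\qquad\E X_j^2\le Ch^{2k+1}\Delta_j^2.$$
Apply Bernstein's inequality with a union bound over $g$ and $a$. With probability tending to one,
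$$c\|\Delta\|_{24}^2-C\varepsilon_n\le\ave_jX_j\le C\|\Delta\|_{24}^2+C\varepsilon_n,\qquad\varepsilon_n=\eta^2+h^{2k+1}\frac{D\log n}n.$$
Since $hD^3\ge n$, we have $(h^k/D)^2\le\varepsilon_n$. Comparing $\wt g_a$ with $g^\circ$ then gives $\|\wt g_a-g_{2,a}\|_{24}\le\tau+C\eta$.

If the fit is kept, then $\tau\le\|g_{2,a}\|_{24}+C\eta$. If it is set to zero, then $\|g_{2,a}\|_{24}\le3\tau+C\eta$. In both cases,
$$\|\wh g_{2,a}-g_{2,a}\|_{24}\le C\{\min(\tau,h^{k+1+s})+\eta\}.$$
Both $\wh g_{2,a}$ and $g^\circ$ lie in $B\mathcal G$, so \eqref{bal} yields
$$\Big|\ave_{j\in S_4}c_j(\wh g_{2,a}-g_{2,a})(z_j)\Big|\le C\Big\{\min(r^2h^{k+1/2},\,rh^{k+1+s})+\eta+\frac1D\Big\}.$$
If $d\ge\sqrt n$, then $r\le h$ and the minimum is at most $h^\nu$. Otherwise, $r^2h^{1/2}=o(n^{-1/2})$. So the left side is at most $C(h^\nu+\eta+n^{-1/2})$.

\step{Step 5: part a).} With $g_a=g_{1,a}+g_{2,a}$,
$$\wh\lambda(a)-\lambda(a)=\ave_j\delta_j\wh w_j\{\psi(y_j^*-a)-g_a(z_j)\}+\ave_j\{g_a(z_j)-\lambda(a)\}+\ave_jc_j(\wh g_a-g_a)(z_j).$$
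The weights are bounded and use no responses, so the first two terms have size $\eta$. Steps 1, 3 and 4 give the result for $\wh\theta$. Step 3 did not use \eqref{bal}, so it also applies to $\wt\theta$. For that estimator the rough part contributes at most $C\|g_{2,a}\|_\infty\le Ch^{\nu_0}$.

\step{Step 6: part b).} By Step 2, Lemma A.3 and the Cauchy--Schwarz inequality, $(w^0(z_j))_j$ lies in $\mathcal W$ with probability tending to one. Both estimators then use these weights. With $c_{j,a}=\delta_j\{\psi(y_j^*-a)-\wh g_a(z_j)\}$,
$$\wh\lambda(a)=\ave_j\Big\{\frac{c_{j,a}}{p(z_j)}+\wh g_a(z_j)\Big\}+\ave_jc_{j,a}\Big\{w^0(z_j)-\frac1{p(z_j)}\Big\}.$$
The fit $\wh g_a$ is bounded and depends only on $S_1$, $S_2$ and the covariates in $S_4$. Given these, the first average has variance $O(1/n)$ and mean $\ave_j\E\{\psi(y_j-a)\mid z_j\}+O(\eta)$. So its difference from $\lambda(a)$ has size $\eta$. The second average has size $h^J$ by Lemma A.3. Step 1 completes the proof. $\square$

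\subsection{The lower bounds}

One construction serves both theorems. It has a frequency $\omega$, a random frequency $\Omega$ and amplitudes $A_0$ and $A_1$.
\begin{itemize}
\item \textit{Case S}, for Theorem 5.1. Here $d>\sqrt n$, $\omega=\sigma^{-1}\log n$, $\Omega\sim N(\omega,\sigma^{-2})$, $A_0=\omega^{-1}$ and $A_1=\omega^{-\max(s,1/2)}$.
\item \textit{Case C}, for Theorem 5.2. Fix $0<\kappa'<\min(\kappa,\iota/\nu_0)$ and choose $\omega\in[n^{\kappa'}/\sigma,\,n^{\kappa'}/\sigma+C]$ such that
$$\Big|\sum_lc_{lk}\varphi(t_l)e^{i\omega t_l}\Big|\ge c,$$
where $\varphi$ is the standard normal density. This is possible because the mean square of the sum over any long enough interval is bounded below. Put $\Omega=\omega$, $A_0=1/\log n$ and $A_1=\omega^{-s}/\log n$.
\end{itemize}
We call a quantity \textit{negligible} if it is $O(e^{-c\log^2n})$. Let
$$\zeta(u)=\E\cos\{\Omega(u-t_0)\}=\mathcal E(u)\cos\{\omega(u-t_0)\},$$
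where $\mathcal E(u)=\exp\{-(u-t_0)^2/(2\sigma^2)\}$ in Case S and $\mathcal E\equiv1$ in Case C.

We define two laws, with $y=\beta\T z+\epsilon$ under both. Under $Q_\beta$, the variables $z\sim N(0,I_d)$, $\epsilon\sim N(0,1)$ and $\delta\sim\text{Bernoulli}(1/2)$ are independent. The law $P_\beta$ has a density with respect to $Q_\beta$ proportional to
\begin{equation}\label{Pb}
\{1+A_1\zeta(\epsilon)\}\,\{1+(1-\delta)A_0\cos(\omega\beta\T z+\alpha)\}.
\end{equation}

\head{Lemma A.4.} \textsl{There is a phase $\alpha$, free of $\beta$, such that, whenever $\sigma/2\le\|\beta\|\le2\sigma$, both laws belong to $\mathcal R$, $\theta(Q_\beta)=0$ and $|\theta(P_\beta)|\ge cA_0A_1\omega^{-k-1}$.}

\pf{Proof.} Since \eqref{Pb} is a product, $\epsilon$ is independent of $(z,\delta)$. Both factors tend uniformly to one, and $A_1\|\zeta\|_{C^s}\le CA_1\omega^s\le C$. This gives \eqref{mar}, \textbf{A1} and \textbf{R}.

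Under either law, the density $f_y$ of $y$ tends to $\varphi$ uniformly and in $L^1$. Since $\lambda'(a)=-\int f_y(a+u)\,d\psi(u)$, the function $\lambda$ converges in $C^1[-1,1]$ to
$$\lambda_0(a)=\int_0^\infty\psi(u)\{\varphi(u+a)-\varphi(u-a)\}\,du.$$
This limit vanishes only at zero, and $\lambda_0'(0)<0$. So \textbf{A2} holds for $L\ge L_0$. By symmetry, $\theta(Q_\beta)=0$. It remains to bound $|\lambda(0)|$ from below under $P_\beta$, since $|\theta|\ge|\lambda(0)|/L$.

Take expectations under $Q_\beta$ and put $V=\beta\T z$. Up to a factor $1+o(1)$,
$$\lambda(0)=\E\Big[\psi(y)\{1+A_1\zeta(\epsilon)\}\{1+\tfrac12A_0\cos(\omega V+\alpha)\}\Big].$$
Given $y$, the variable $V$ is normal with variance at least $\sigma^2/5$. So $\E(e^{itV}\mid y)$ is negligible for $|t|\ge\omega/2$. The probability that $\Omega<\omega/2$ is also negligible. Writing $\epsilon=y-V$, we see that the terms with only one amplitude are negligible. Next,
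$$2\zeta(\epsilon)\cos(\omega V+\alpha)=\mathcal E(\epsilon)\cos\{\omega(y-t_0)+\alpha\}+\E_\Omega\cos\{\Omega(y-t_0)-(\Omega+\omega)V-\alpha\},$$
and the last term contributes negligibly for the same reason. What remains is
$$\tfrac14A_0A_1\operatorname{Re}\{e^{i(\alpha-\omega t_0)}\Psi\},\qquad\Psi=\int\psi(t)\varrho(t)e^{i\omega t}\,dt,$$
where $\varrho$ is the convolution of $\varphi\mathcal E$ with the $N(0,\|\beta\|^2)$ density.

In Case C, $\varrho$ is the $N(0,1+\|\beta\|^2)$ density. In Case S, it is a Gaussian function with centre $t_0+O(\sigma^2)$, width of order $\sigma$, and $c\le\varrho(t_0)\le\sup\varrho\le1$. Integrating by parts $j+2$ times gives
$$\int_0^\infty\frac{x^j}{j!}\varrho(t_l+x)e^{i\omega x}\,dx=\Big(\frac i\omega\Big)^{j+1}\Big\{\varrho(t_l)+O\Big(\frac1{\omega\sigma}\Big)\Big\}$$
for every $l$ in Case C and for $l=0$ in Case S. The other terms of \eqref{psi} contribute negligibly to $\Psi$. Indeed, a fixed polynomial times $\varrho$ has a negligible Fourier transform at $\omega$, and in Case S it has negligible mass outside any fixed neighbourhood of $t_0$. Thus
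$$\Psi=(i/\omega)^{k+1}\Big\{\sum_lc_{lk}\varrho(t_l)e^{i\omega t_l}+o(1)\Big\}.$$
In both cases the sum is bounded away from zero, and its argument is free of $\beta$ up to $o(1)$. Choose $\alpha$ so that the argument of $e^{i(\alpha-\omega t_0)}\Psi$ is $o(1)$. $\square$

\medskip
We now describe an auxiliary testing problem. Draw $\beta\sim N(0,I_d/n)$ and then $4n$ independent triples $(z_i,y_i,\delta_i)$ from $Q_\beta$, with all $y_i$ revealed. Attach to each unit a frequency $\Omega_i$, an amplitude $B_i$ and a reference phase $\vartheta_i$, as follows.
\begin{itemize}
\item If $\delta_i=0$, then $\Omega_i=\omega$, $B_i=A_0$ and $\vartheta_i=-\alpha$.
\item If $\delta_i=1$, then $\Omega_i$ is an independent copy of $\Omega$ and $\vartheta_i=\Omega_i(y_i-t_0)$. In Case C, $B_i=A_1$. In Case S, $B_i=A_1\mathbf 1\{|y_i-t_0|\le\sigma\log n\}$.
\end{itemize}
The tester sees $\mathcal D=(z_i,y_i,\delta_i,\Omega_i)_{i\le4n}$ and phases $\Theta_i$ modulo $2\pi$. Under $H_0$, the phases are uniform and independent of everything else. Under $H_1$,
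$$\Theta_i=\Omega_i\beta\T z_i+U_i.$$
Here, given $(\mathcal D,\beta)$, the $U_i$ are independent and symmetric, with laws that depend only on $B_i$ and satisfy $\E\cos U_i=B_i$.

\head{Lemma A.5.} \textsl{Let $\eta=0$, and let $2\rho$ be the lower bound in Lemma A.4. If $\sup_{\mathcal R}\Prob(|T_n-\theta|\ge\rho)\le\pi_n$, then there is a test of $H_0$ against $H_1$ whose two error probabilities sum to at most $2\pi_n+o(1)$. The test runs in polynomial time if $T_n$ does.}

\pf{Proof.} We use rejection sampling, as Bruna \textsl{et al.} (2021) do. Keep unit $i$ with probability $\{1+\cos(\Theta_i-\vartheta_i)\}/2$, and pass $(z_i,\delta_i,\delta_iy_i)$ for the first $n$ kept units to $T_n$. With probability tending to one, there are enough such units and $\sigma/2\le\|\beta\|\le2\sigma$. Condition on such a $\beta$.

Under $H_0$, the kept units are a sample from $Q_\beta$. Under $H_1$, given $(z_i,y_i,\delta_i)$, the probability of keeping unit $i$ is
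$$\tfrac12\{1+B_i\zeta(\epsilon_i)\}\ \text{ if }\delta_i=1,\qquad\tfrac12\{1+A_0\cos(\omega\beta\T z_i+\alpha)\}\ \text{ if }\delta_i=0.$$
In Case S, if $|y_i-t_0|>\sigma\log n$, then either $\mathcal E(\epsilon_i)$ is negligible or $|\beta\T z_i|>(\sigma\log n)/2$. The latter event has negligible probability, so the indicator in $B_i$ has a negligible effect. The integral $\int\varphi\zeta$ is negligible in both cases. Hence the sample passed to $T_n$ is within $o(1)$ in total variation of an observed sample from $P_\beta$. Reject $H_0$ when $|T_n|\ge\rho$. $\square$

\medskip
Both remaining proofs isolate a part of $\beta$ on which $\mathcal D$ carries no information. A similar Gaussian decomposition is used by Brakerski and D\"ottling (2020). Let $Z$ be the matrix with rows $z_i\T$. Given $\mathcal D$, the vector $\beta$ is normal with covariance $(nI+Z\T Z)^{-1}$. With probability tending to one, $\|Z\T Z\|\le14n$. On that event we may write
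\begin{equation}\label{dec}
\beta=\beta_0+\Delta,\qquad\Delta\sim N\big(0,I_d/(16n)\big)\text{ independent of }(\mathcal D,\beta_0).
\end{equation}
Here, given $\mathcal D$, the vector $\beta_0$ is normal with the posterior mean and covariance $(nI+Z\T Z)^{-1}-I/(16n)$.

\pf{Proof of Theorem 5.1.} It suffices to treat the three terms separately. Taking the contaminating law equal to the true conditional law leaves the law of the data unchanged, so we may assume $\eta=0$ for the first and third terms.

For the first term, take $\beta=0$, $p\equiv1/2$ and standard normal covariates, and compare the error laws $N(0,1)$ and $N(n^{-1/2},1)$. By Pinsker's inequality, the two samples are within $1/2$ in total variation, and Le Cam's two-point bound applies. For the second term, compare $N(0,1)$ and $N(\eta,1)$. These are within $\eta$ in total variation, so they have a common $\eta$-contamination (Chen \textsl{et al.}, 2018).

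The third term is at most $n^{-1/2}$ if $d\le\sqrt n$. Otherwise use Case S, in which $A_0A_1\omega^{-k-1}=(\sigma/\log n)^\nu$. Give $U_i$ the density $(1+2B_i\cos u)/(2\pi)$ on $[-\pi,\pi]$. By Lemma A.5, it suffices to show that the total variation distance between $H_0$ and $H_1$ tends to zero.

Use \eqref{dec} and condition on $(\mathcal D,\beta_0)$. Subtracting $\Omega_i\beta_0\T z_i$ from $\Theta_i$ preserves the uniform law. Under $H_1$, the shifted phases have density $\E_\Delta\prod_i\{1+2B_i\cos(u_i-\Omega_i\Delta\T z_i)\}$ with respect to that law. The chi-square divergence is
$$\chi^2(\mathcal D)=\E_{\Delta,\Delta'}\prod_{i=1}^{4n}\big[1+2B_i^2\cos\{\Omega_i(\Delta-\Delta')\T z_i\}\big]-1,$$
where $\Delta'$ is an independent copy of $\Delta$. This expression is free of $\beta_0$ and is nonnegative for every $\mathcal D$. So the total variation distance is at most $o(1)+\{\E\chi^2(\mathcal D)\}^{1/2}$.

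To compute the expectation, generate $\mathcal D$ from a vector $\beta\sim N(0,I_d/n)$ that is independent of $(\Delta,\Delta')$. Then
$$1+\E\chi^2(\mathcal D)=\E(1+2\Xi)^{4n},\qquad\Xi=\E\big[B_1^2\cos\{\Omega_1(\Delta-\Delta')\T z_1\}\mid\beta,\Delta,\Delta'\big].$$
The density of $y_1$ is at most one and $A_1^2\le1/\omega$. So $|\Xi|\le A_0^2+2A_1^2\sigma\log n\le3\sigma^2$, and $(1+2\Xi)^{4n}\le e^{24d}$ always.

For a small constant $c_0$, chi-square tail bounds show that each of the events $\{\|\Delta-\Delta'\|\le c_0\sigma\}$ and $\{\|\beta\|>1\}$ has probability at most $e^{-25d}$. These events contribute $o(1)$. Outside them, $z_1$ given $(y_1,\delta_1,\Omega_1)$ is normal with covariance $I-\beta\beta\T/(1+\|\beta\|^2)$, which is at least $I/2$. Since $B_1$ is a function of $(y_1,\delta_1)$,
$$|\Xi|\le\E\exp(-c_0^2\sigma^2\Omega_1^2/4),$$
which is negligible. Hence $\E\chi^2(\mathcal D)\to0$. $\square$

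\pf{Proof of Theorem 5.2.} Use Case C. By the choice of $\kappa'$, the quantity $\rho$ in Lemma A.5 exceeds $n^{-\iota}\sigma^{\nu_0}$. If the theorem failed, that lemma would give a polynomial-time test of $H_0$ against $H_1$ whose advantage is bounded away from zero for infinitely many $n$. We turn this test into a distinguisher that contradicts \textbf{H}.

Let $\ell=\lfloor n^{\kappa'}\rfloor<d$, and take $4n$ pairs $(x_i,\Theta_i)$ as in \textbf{H}. Their number is polynomial in $\ell$. The values of $n$, $\omega$ and $\alpha$ are supplied as advice.
\begin{enumerate}
\item Draw $R$ with the law of $\omega\|\Delta\|$. With probability tending to one, $R\ge\ell/5\ge\sqrt{8\pi\ell}$. Append $d-\ell$ independent standard normal coordinates to each $x_i$, and add $\sqrt{R^2-8\pi\ell}$ times the last of them to $\Theta_i$.
\item Apply one uniformly random rotation to all these vectors, and call the results $z_i$. Uniform phases remain uniform. Otherwise $\Theta_i=\omega\Delta\T z_i+U_i$, where $\Delta\sim N(0,I_d/(16n))$ is independent of $Z$.
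\item If $\|Z\T Z\|>14n$, stop. Otherwise draw $(y_i)\sim N(0,I+ZZ\T/n)$, independent fair indicators $\delta_i$, and $\beta_0$ as in \eqref{dec}. Add $\omega\beta_0\T z_i$ to $\Theta_i$. By \eqref{dec}, $\beta=\beta_0+\Delta$ and $\mathcal D$ have the joint law of the auxiliary problem.
\item Replace each $\Theta_i$ by a fresh uniform phase with probability $1-e^{\pi/4}B_i$. The original noise has $\E\cos U_i=e^{-\pi/4}$, so the new noise is symmetric with mean cosine $B_i$.
\end{enumerate}
Up to $o(1)$ in total variation, the two alternatives of \textbf{H} are thus mapped to $H_0$ and $H_1$. Each step can be carried out in polynomial time with exponentially small numerical error. The continuous variables involved have bounded densities, so this error changes the law of the rounded sample by $o(1)$. This contradicts \textbf{H}. $\square$

\end{document}
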